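# Deterministic Optimality of Long-Run Average Flows Is Undecidable in Networks with Unknown Demand

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider continuous-time single-commodity networks with capacity constraints and unknown but bounded demand. A strategy is deterministically optimal if, for every demand realization, its long-run cost is as low as that of any flow chosen with knowledge of the future. We prove that no algorithm can decide whether such a strategy exists. With buffers, this holds for one fixed network with a linear cost, the only input being the demand polytope. It also holds for a single scalar uncertainty, if the capacities are part of the input and two nodes have no buffer. On the constructive side, for linear costs, buffers at all nodes and strictly sufficient capacity, linear programs approximate the least achievable regret to any accuracy. They also yield a strategy that is deterministically optimal whenever any strategy is. Without buffers, and without assuming that long-run averages exist, the problem is undecidable for the congestion cost and for convex overload penalties. For a common piecewise polynomial convex arc cost, the existence of a strategy with vanishing regret is decidable exactly when that cost is affine or strictly convex.

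## I. INTRODUCTION

This work belongs to the study of flow networks whose demand is unknown but bounded [1]–[4]. A strategy sets the flow on-line, from the demand observed so far. The basic questions in this area have had finite, constructive answers. For instance, an inclusion between two polytopes determines whether the buffers can be kept bounded against every demand [2].

Bauso, Blanchini and Pesenti [1] consider a convex cost of the long-run average flow and pose two problems. The first asks for a strategy that is optimal against the worst demand, and they reduce it to a static problem. The second, their *Deterministic Problem*, asks whether one strategy is optimal against every demand. For smooth costs and networks without buffers, they prove that a gradient-based strategy is optimal provided that the long-run averages exist. They remark, without proof, that the result extends to networks with buffers.

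If the competing flow may also use the buffers, a one-node example shows that an optimal strategy need not exist. One would therefore like a test that tells which networks have one. Our main result is that **no such test exists**. More precisely, we prove the following.

1. There is a fixed network with buffers and a linear cost for which the Deterministic Problem, given the demand polytope, is undecidable. The demands that defeat the strategies have long-run averages.
2. The problem remains undecidable when the only uncertainty is the rate of one origin–destination demand. Here the capacities are part of the input, and the origin and destination have no buffer.
3. For linear costs, buffers at all nodes and strictly sufficient capacity, one explicit strategy attains the least possible regret. Thus an optimal strategy can be built whenever it exists, although its existence cannot be decided.
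4. Without buffers, undecidability appears once averages are allowed not to converge. For a common piecewise polynomial convex arc cost, we determine exactly when the existence of a strategy with vanishing regret is decidable.

Among related results, universal scheduling [5] approaches the cost of a controller with finite lookahead at the price of large queues. It does not address exact optimality with given buffers. For finite-state on-line problems, the existence of an optimal on-line algorithm is decidable [6].

Undecidability is known for the boundedness of matrix products [7] and for the stability of priority policies in multiclass queueing networks [8]. It is also known for mean-payoff games with Boolean objectives [9] and for multi-mode systems with obstacles [10]. In those models the computation is carried by switched matrices, priority rules, a game graph or non-convex constraints. Our model has none of these. It consists of integrators with interval constraints, and for a known demand its linear-cost version is a minimum-cost flow problem. To our knowledge, no undecidability result was known for it.

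The source of the difficulty is causality. The demand may at any time *test* an inequality on a sum of buffer levels. A clairvoyant flow has to pass only the test that is coming, whereas a strategy must be ready for all of them. Together, the tests can force the strategy to multiply matrices. The general idea of policing a simulation by checks and resets appears, for instance, in [9].

Section II states the problem. Section III proves undecidability for networks with buffers, and Section IV constructs a strategy of least regret. Section V treats networks without buffers.

## II. PROBLEM DESCRIPTION

A *network* is a directed graph with a distinguished *external* node. Let $B$ be its incidence matrix with the external row removed. The system is

$$\dot x(t)=Bu(t)-w(t),\qquad u(t)\in\mathcal U,\quad w(t)\in\mathcal W,\quad x(t)\in\mathcal X. \tag{1}$$

Here $\mathcal U$ and $\mathcal X$ are boxes, $\mathcal W\subset B\mathcal U$ is a polytope, and $x(0)\in\mathcal X$ is given. All data are rational. A node has *no buffer* if its interval in $\mathcal X$ is $\{0\}$. For networks with buffers, the standard condition [1] is

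$$\mathcal W\subset \operatorname{int}(B\mathcal U),\qquad 0\in\operatorname{int}\mathcal X. \tag{2}$$

A *realization* is a measurable function $w:[0,\infty)\to\mathcal W$. A measurable flow $u$ is *admissible* for $w$ if (1) holds. If $\mathcal W=\operatorname{conv}\{w^k\}$, we write $w(t)=\sum_k\alpha_k(t)w^k$. The convex weights are a fixed Borel function of $w(t)$ unless we specify them.

*Definition 1:* A *strategy* assigns an admissible flow to every realization. For every $T$, the flow on $[0,T]$ must depend only on the demand on $[0,T]$.

For a convex cost $\Psi$, put

$$J_T(u)=\Psi\Big(\frac1T\int_0^Tu(t)\,dt\Big),\qquad J_T^*(w)=\min\{J_T(u):u\text{ admissible for }w\}.$$

*Definition 2:* A strategy is *deterministically optimal* if, for every $w$, its flow $u$ satisfies $\limsup_T J_T(u)\le\limsup_T J_T(u')$ for all admissible $u'$. It is *regret-free* if $J_T(u)-J_T^*(w)\to0$ for every $w$.

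The first notion is that of [1], with upper limits used as in Remark 4 there. A regret-free strategy is deterministically optimal.

*Problem 1 (Deterministic Problem):* Given the data, decide whether a deterministically optimal strategy exists.

### A. A motivating example

*Example 1:* One node has the buffer $[0,1]$ and a free supply arc whose flow lies in $[1,2]$. It can also buy or discard material at unit cost. The demand equals $3/2$ for two time units, and then either $5/2$ or $1/2$ for two more.

Let $x$ be the level at the branching time. The high branch costs at least $1-x$ and the low branch at least $x$. Hence every strategy can be made to pay $1/2$ in each cycle. A clairvoyant flow fills or empties the buffer beforehand and pays nothing. No deterministically optimal strategy exists.

The two branches test the inequalities $x\ge1$ and $x\le0$. We now build networks whose tests are compatible with one another, but may or may not remain satisfiable forever.

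## III. THE CASE OF NETWORKS WITH BUFFERS

### A. An undecidable rewriting game

We use the Davis–Putnam–Robinson–Matiyasevich theorem [12]. It gives an integer polynomial $P(a,n_1,\dots,n_r)$ such that $P(a,n)=0$ has a solution $n\in\mathbb N^r$ exactly when $a\in\mathbb N$ belongs to the halting set. Call $a$ *safe* if there is no solution. The following encoding is classical [13].

*Lemma 1:* There are fixed rational $N\times N$ matrices $A_1,\dots,A_r$, a fixed rational row vector $f$, and a rational vector $c$ computable from $a$, with $\|A_i\|_\infty,\|f\|_1,\|c\|_\infty\le1$, such that $a$ is safe if and only if

$$fA_{i_p}\cdots A_{i_1}c\le0\qquad\text{for all }p\ge0\text{ and all }i_1,\dots,i_p. \tag{3}$$

*Proof:* Let $\mathbf m(a,n)$ list the monomials of degree at most $2\deg P$. Increasing $n_i$ by one multiplies $\mathbf m$ by a fixed matrix $A_i$. Also, $1-P^2=f\mathbf m$ for a fixed $f$, and this integer is positive exactly when $P=0$. Take $c=\mathbf m(a,0)$, and divide each of $A_i$, $f$, $c$ by its norm. ∎

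Let $\mathcal K$ be the closed convex hull of $0$ and all the vectors $A_{i_p}\cdots A_{i_1}c$. Then $\mathcal K\subset[-1,1]^N$ and $A_i\mathcal K\subset\mathcal K$. If $a$ is safe, then $f\le0$ on $\mathcal K$.

A *test* is an inequality $\sigma\sum_{e\in S}z_e\ge\gamma$ with $\sigma=\pm1$. Any finite system of rational linear inequalities can be turned into tests, as follows.

- Clear the denominators of the coefficients, and let $M$ bound their absolute values.
- Replace each variable by $M$ positive and $M$ negative *copies*.
- For each positive copy $e$ and negative copy $e'$ of the same variable, impose $\pm(z_e+z_{e'})\ge0$.
- Write each original inequality as a sum of distinct copies.

The solutions of the two systems correspond through a linear map that preserves the maximum norm. The signs $\sigma$ and the sets $S$ do not depend on the right-hand sides.

Put $F_0(\xi)=c$ and $F_i(\xi)=A_i\xi$ for $i\ge1$. Take variables $\xi,\eta\in[-1,1]^N$ and $\theta_0,\dots,\theta_r\in[-1,1]$. Define two polytopes, one for each *side* $s=\pm1$:

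$$\begin{aligned}P_-:&\quad \theta=0,\quad \xi=\eta;\\ P_+:&\quad \textstyle\sum_i\theta_i=1,\quad f\eta\le0,\quad \|\eta-F_i(\xi)\|_\infty\le2(1-\theta_i),\quad i=0,\dots,r.\end{aligned}$$

Both are nonempty, since $0\in P_-$ and $(0,0,\mathbf e_1)\in P_+$. A *letter* leads from one side to the other and may change only its *writable* variables. The letters are:

- $i=0,\dots,r$, leaving side $-$, with $\eta$ and $\theta_i$ writable;
- $*$, leaving side $+$, with $\xi$ and $\theta$ writable;
- the *free* letters $o_s$, leaving side $s$, with all variables writable.

*Lemma 2:* (i) If $a$ is safe, there are nonempty compact convex sets $K_s\subset P_s$, with $0\in K_-$, such that each letter leaving $s$ can move each point of $K_s$ into $K_{-s}$.

(ii) If $a$ is not safe, there is an alternating word $b_1\cdots b_L$ from side $-$ to side $-$ that cannot be followed from any point of $P_-$ while visiting $P_+$ and $P_-$ in turn.

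*Proof:* (i) Take $K_-=\{(\xi,\xi,0):\xi\in\mathcal K\}$ and
$$K_+=\operatorname{conv}\{(\xi,F_i(\xi),\mathbf e_i):\xi\in\mathcal K,\ 0\le i\le r\}.$$
Letter $i$ maps $(\xi,\xi,0)$ to $(\xi,F_i(\xi),\mathbf e_i)$. Letter $*$ maps $(\xi,\eta,\theta)$ to $(\eta,\eta,0)$.

(ii) Starting from $P_-$, letter $i$ forces $\theta=\mathbf e_i$, and hence $\eta=F_i(\xi)$. Letter $*$ forces $\xi=\eta$. If $i_1,\dots,i_p$ violates (3), then the word $0,*,i_1,*,\dots,i_p,*$ forces $f\eta>0$ on side $+$. ∎

From now on we describe $P_\pm$ by tests on $z\in[-1,1]^d$, and a copy is writable when its variable is. Each test can be written as

$$\sum_{e\in S}(1+\sigma z_e)\ge\beta,\qquad 0\le\beta\le2d. \tag{4}$$

Only the numbers $\beta$ depend on $a$. A *move* is a letter or a test. A test of $P_s$ leaves side $s$ and arrives at side $-s$.

### B. The network

There are three kinds of non-external nodes. The $d$ *registers* have buffer $[-1,1]$ and hold $z$. The *gates* have buffer $[-d,d]$. Each gate $g$ has a sign $\sigma_g$ and a side $s_g$:

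| Gate | $\sigma_g$ | $s_g$ | Joined to |
|---|---|---|---|
| $g_b$, for a letter $b$ leaving $s$ | $+1$ | $-s$ | the registers writable by $b$, and the external node |
| $g_j$, for a test $j=(\sigma,S,\beta)$ of $P_s$ | $\sigma$ | $s$ | the registers in $S$ |
| $g_{s,\sigma}$, for $s,\sigma=\pm1$ | $\sigma$ | $s$ | all registers, and the external node |

Let $G$ be the number of gates, and put $Q=d(G+1)$ and $R=3Q$. Finally, two *clocks* $p_+,p_-$ have buffer $[-Q,Q]$.

The arcs listed in the table are called *valves*. They point away from $g$ if $\sigma_g=+1$ and toward $g$ otherwise. They have capacity $[0,2R]$ and cost zero.

*Paid arcs*, of unit cost, join each clock in both directions to every non-clock node, including the external one. Their flows are nonnegative, with a large fixed upper bound. The cost $\Psi$ is the total flow on the paid arcs.

The *reference level* $x^s$ of side $s$ equals $0$ at the registers, $\sigma_gs_gs\,d$ at gate $g$, and $\pm sQ$ at $p_\pm$. We take $x(0)=x^-$. On side $s$, the *reserve* of a gate is $\rho_g=\sigma_g(x_g-x_g^s)$. The buffer constraint of the gate reads

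$$\rho_g\in[-2d,0]\ \text{ on side }s_g,\qquad \rho_g\in[0,2d]\ \text{ on side }-s_g. \tag{5}$$

To each move $k$ leaving $s$ we associate a demand

$$w^k=B\ell^k-D^k.$$

The *drift* is $D^k=x^{-s}-x^s$, minus $\sigma\beta\,\mathbf e_{g_j}$ if $k$ is the test $j=(\sigma,S,\beta)$. It equals $\mp2sQ$ at $p_\pm$. Its remaining coordinates have $1$-norm at most $2Q$.

The *nominal flow* $\ell^k$ is zero on the paid arcs. On a valve it equals $0$, $2R$ or $R$, and we call the valve *forward*, *reversed* or *open* accordingly. The deviation $v=u-\ell^k$ is nonnegative on forward valves and nonpositive on reversed ones. All valves are forward, with these exceptions.

- In a letter $b$, the valves of $g_b$ are open.
- In a test $j$ of $P_s$ with sign $\sigma$, the valves of $g_j$ and the register valves of $g_{s,\sigma}$ are reversed. The external valves of $g_{s,+}$ and $g_{s,-}$ are open.

Let $\mathcal W_a=\operatorname{conv}\{w^k\}$. These polytopes lie in a fixed bounded set. We can therefore fix the capacity of the paid arcs so that (2) holds for all $a$.

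To *play* move $k$ means to hold the demand $w^k$ for one time unit. If no paid arc is used and $v$ is the mean deviation, the changes over the move are

$$\Delta z_e=\sum_g\sigma_gv_{ge},\qquad \Delta\rho_g=-\sum_{\text{valves of }g}v\;-\;\begin{cases}\beta&\text{if }k\text{ is the test }j\text{ and }g=g_j,\\0&\text{otherwise.}\end{cases} \tag{6}$$

Let $\mathcal V_k$ be the set of valve deviations with $\|v\|_\infty\le2d$ and with the signs allowed in move $k$. It is compact and convex, and it contains $0$.

*Lemma 3:* Let $a$ be safe. There are compact convex sets $\mathcal G_s\subset\mathcal X$, with $x^-\in\mathcal G_-$, such that each move $k$ leaving $s$ has a Borel map $v^k:\mathcal G_s\to\mathcal V_k$ satisfying

$$M_k(y):=y+D^k+Bv^k(y)\in\mathcal G_{-s}.$$

*Proof:* Let $\mathcal G_s$ be the convex hull of two kinds of level vectors, both with the clocks at their reference levels.

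- *Regular:* $z\in K_s$, and all reserves are zero.
- *Charged:* $z\in[-1,1]^d$, the reserves of $g_{-s,+}$ and $g_{-s,-}$ equal $2d$, and all other reserves are zero.

Consider first a regular vector. In a letter $b$, rewrite $z$ as in Lemma 2(i) through the open valves of $g_b$, and compensate on its external valve. The result is regular.

In a test $j$, inequality (4) lets us choose deviations $-(1+\sigma z_e)\le v_{g_je}\le0$ with sum $-\beta$. Also put $v=-2d$ on the external valves of $g_{s,\pm}$. By (6), the result is charged.

Now consider a charged vector. The valves of $g_{-s,\pm}$ are forward in every move leaving $s$. Use $g_{-s,+}$ to raise registers and $g_{-s,-}$ to lower them, so that $z$ reaches a point of $K_s$. This takes at most $2d$ from each reserve, and the remainder goes through the external valves. Then add the deviation found above for the resulting regular vector, which uses different valves.

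Convex combinations handle all other points. The set of valid deviations is convex and has a compact graph, so its element of least norm is a Borel function of $y$. ∎

### C. Main theorem

*Theorem 1:* The network above, with its capacities, buffers and linear cost, does not depend on $a$. The polytope $\mathcal W_a$ is computable from $a$ and satisfies (2). Moreover:

(i) If $a$ is safe, some strategy attains $J_T^*(w)$ for every realization $w$ and every $T$.

(ii) If $a$ is not safe, there is $\delta>0$ with the following property. For every strategy there are a realization $w$ and an admissible flow $u'$, both having long-run averages, such that $u'$ has cost zero while the flow of the strategy satisfies $\liminf_TJ_T(u)\ge\delta$.

Hence Problem 1 is undecidable for this fixed network.

*Proof of (i):* The demand may mix moves arbitrarily and need not alternate between the sides. We treat the state as a unit of mass divided between the two sides.

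*Step 1: a lower bound.* Let $\lambda_s(t)$ be the total weight $\sum\alpha_k(t)$ of the moves leaving $s$. Let $m$ be the reflection in $[0,1]$ of $\int_0^t(\lambda_--\lambda_+)$, that is, the solution of the two-sided Skorokhod problem [14]. It depends causally on the demand and satisfies

$$\dot m=\lambda_--\lambda_+-l_-+l_+,\qquad m(0)=0,\qquad 0\le l_s\le\lambda_s.$$

Here $l_-$ vanishes unless $m=1$, and $l_+$ vanishes unless $m=0$.

Suppose that $m'$ stays in $[0,1]$ and $\dot m'=\lambda_--\lambda_++\gamma$. Then, almost everywhere,
$$\tfrac{d}{dt}|m-m'|\le|\gamma|-l_--l_+.$$
Indeed, if $m>m'$ then $l_+=0$, and if $m<m'$ then $l_-=0$. Almost everywhere on $\{m=m'\}$ we have $\dot m=\dot m'$, so $|\gamma|=l_-+l_+$. Integrating gives

$$\int_0^T(l_-+l_+)\le\int_0^T|\gamma|+|m'(0)|. \tag{7}$$

For any admissible flow, the level of $p_\pm$ has the form $\pm Q(2m'-1)$ with $m'(0)=0$, and its net paid inflow is $\pm2Q\gamma$. No arc joins the two clocks. Applying (7) to each clock shows that every admissible flow pays at least

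$$4Q\int_0^T(l_-+l_+)\,dt. \tag{8}$$

*Step 2: the strategy.* For $k$ leaving $s$, put $\tilde\alpha_k=\alpha_k(1-l_s/\lambda_s)$, with $\tilde\alpha_k=0$ if $\lambda_s=0$. Let $n_k(t)=\int_0^t\tilde\alpha_k$, and let $n_s$ be the sum of the $n_k$ over the moves leaving $s$. Then $n_--n_+=m\in[0,1]$.

The increments of $n_k$ are dominated by those of $n_s$. Hence
$$n_k(t)=\int_0^{n_s(t)}\pi_k(\nu)\,d\nu,$$
where $\pi_k\ge0$ and the $\pi_k$ of each side sum to one.

We move the mass in first-in, first-out order. Put $y_-(\nu)=x^-$ for $0\le\nu<1$, and define recursively

$$y_+(\nu)=\sum_{k\text{ leaving }-}\pi_k(\nu)M_k(y_-(\nu)),\qquad y_-(\nu+1)=\sum_{k\text{ leaving }+}\pi_k(\nu)M_k(y_+(\nu)).$$

By Lemma 3, $y_s(\nu)\in\mathcal G_s$. Put

$$V(t)=\sum_s\ \sum_{k\text{ leaving }s}\ \int_0^{n_s(t)}\pi_k(\nu)\,v^k(y_s(\nu))\,d\nu .$$

Since $n_+\le n_-\le n_++1$, the vector $V(t)$ depends only on the demand up to time $t$. Its increments lie in $\sum_k(\Delta n_k)\mathcal V_k$. Thus $V$ is Lipschitz, and $\dot V\in\sum_k\tilde\alpha_k\mathcal V_k\subset\sum_k\alpha_k\mathcal V_k$.

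It remains to cancel the blocked part of the drift. For each $k$ there is a flow $q^k$ on the paid arcs with $Bq^k=-D^k$ and cost $4Q$. The clock with drift $+2Q$ covers the negative drifts of the gates and sends the rest to the external node. The other clock absorbs the positive drifts and draws the rest from the external node. The strategy is

$$u=\sum_k\alpha_k\ell^k+\dot V+\sum_k(\alpha_k-\tilde\alpha_k)q^k. \tag{9}$$

This flow lies in $\mathcal U$, and its cost equals (8). It gives $\dot x=\sum_k\tilde\alpha_kD^k+B\dot V$. Therefore

$$\begin{aligned}x(t)&=x^-+\int_0^{n_-}\big(y_+(\nu)-y_-(\nu)\big)d\nu+\int_0^{n_+}\big(y_-(\nu+1)-y_+(\nu)\big)d\nu\\&=\int_{n_-}^{n_++1}y_-(\nu)\,d\nu+\int_{n_+}^{n_-}y_+(\nu)\,d\nu .\end{aligned}$$

The last two intervals have total length one, so $x(t)\in\mathcal X$. This proves (i).

*Proof of (ii):* Take the word $b_1\cdots b_L$ of Lemma 2(ii). We define finitely many *scenarios*, each consisting of $L+4$ moves. The *main* scenario is

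$$o_-,\ o_+,\ b_1,\dots,b_L,\ o_-,\ o_+ .$$

Every other scenario follows it through its first $i+2$ moves, for some $0\le i\le L$. It then plays one test of the current side, and ends with free letters. At least one letter follows each test.

*Step 1: a clairvoyant flow serves each scenario at no cost.* Start from $x^-$. If the scenario contains a test, use the first free letter to move $z$ to a point satisfying it. Use zero deviation until the test, and then draw $\beta$ through $g_j$ as in Lemma 3. Use the last letter to return to $z=0$. The flows are constant during each move, so the levels stay in $\mathcal X$. The scenario ends at $x^-$.

*Step 2: no causal response serves all scenarios at no cost.* Suppose that one does, from some initial level in $\mathcal X$. We claim that every reserve is nonnegative at the start of a letter and nonpositive at its end.

If the letter leaves side $-s_g$, this is (5). If the letter $b$ leaves side $s_g$, then $g\ne g_b$. All valves of $g$ are then forward, so $\rho_g$ cannot increase. By (5), it starts nonpositive and ends nonnegative, so it vanishes at both ends. This proves the claim.

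Hence all reserves vanish at times $2,\dots,L+2$ of the main scenario. Let $z^0,\dots,z^L$ be the register levels at these times. During $b_i$, every gate other than $g_{b_i}$ has forward valves and an unchanged reserve. By (6), it carries no deviation. Thus $z^i$ and $z^{i-1}$ differ only in registers writable by $b_i$.

Now consider the scenario that branches off at $z^i$, on side $s$, with the test $j=(\sigma,S,\beta)$. During the test, every reserve goes from zero to a nonnegative value, because a letter follows. So the gates whose valves are all forward carry no deviation.

The remaining gates are $g_j$, $g_{s,\sigma}$ and $g_{s,-\sigma}$. On their register valves $\sigma\sigma_gv_{ge}\le0$. The buffer constraint of each register $e\in S$ therefore gives $-v_{g_je}\le1+\sigma z_e^i$. The final reserve of $g_j$ is nonnegative, which gives $-\sum_{e\in S}v_{g_je}\ge\beta$. Thus $z^i$ satisfies (4).

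This holds for every test of side $s$, so $z^i\in P_s$. This contradicts Lemma 2(ii).

*Step 3: repetition.* A causal response determines an initial level and a mean flow for each edge of the tree of scenarios. These data range over a compact polytope. By Step 2, the largest cost of a scenario is positive on this polytope, so it is at least some $\delta_0>0$.

Given a strategy, build the demand in rounds. In each round, first play a scenario that costs the strategy at least $\delta_0$, given the past. Then play each of the other scenarios once.

All rounds have the same length and the same integral of the demand. They also have the same integral of the zero-cost flow from Step 1. Hence both averages exist, and (ii) holds with $\delta$ equal to $\delta_0$ divided by the length of a round. ∎

*Remark 1:* In case (i), a strategy has competitive ratio $1$. In case (ii), no strategy has a finite ratio. So no algorithm can approximate the best competitive ratio within any factor.

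*Remark 2:* Restrict the demand by one bound on its burstiness at one node:
$$\Big|\int_{t_1}^{t_2}w_{p_+}(t)\,dt\Big|\le2Q\qquad\text{for all }t_1,t_2.$$
Then (7) applies with $\gamma=0$ and a suitable $m'(0)$. For safe $a$, strategy (9) pays at most $4Q$ in total. The demands used in (ii) satisfy the restriction. Hence it is undecidable whether the min-max long-run cost is zero. The static reduction of [1] thus has no effective counterpart under this single additional constraint.

### D. A single uncertain demand

The complexity of $\mathcal W_a$ can be moved into the network.

*Theorem 2:* There is a fixed network with a fixed linear cost and buffers at all nodes except two, $O$ and $O'$, for which the following holds. Let the demand be

$$w(t)=w^\circ+\omega(t)(\mathbf e_{O'}-\mathbf e_O),\qquad \omega(t)\in[0,\Omega],$$

with $w^\circ$ fixed. Then Problem 1 is undecidable, given $\Omega$ and the arc capacities.

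*Proof:* In the previous network, let $\ell^\circ$ equal $R$ on all valves and $0$ on the paid arcs. Put $w^\circ=B\ell^\circ$. We trace a polygonal path of demands $B\ell-D$, starting from $(\ell,D)=(\ell^\circ,0)$. For each move $k$ in turn:

- change $D$ from $0$ to $D^k$, one gate at a time and then both clocks together;
- change $\ell$ from $\ell^\circ$ to $\ell^k$, one valve at a time;
- retrace these steps.

The $h$-th segment changes the demand by $L_h(\mathbf e_j-\mathbf e_i)$ for two nodes $i,j$, where the vector of the external node is zero. Only the lengths $L_h>0$ depend on $a$.

Add arcs $O\to i$ and $j\to O'$, each with capacity $[0,L_h]$ and cost $2h$. Put $\Omega=\sum_hL_h$. If both families of new arcs are filled in increasing order of $h$, the old network sees the point of the path with parameter $\omega$. We take the paid capacities large enough to balance all these points.

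Let $y^*$ be this ordered filling of one family, and let $y$ be another filling with the same total. If $h_0$ is the index at which $y^*$ stops, then

$$\sum_h2h(y_h-y_h^*)=2\sum_h(h-h_0)(y_h-y_h^*)\ge\|y-y^*\|_1 .$$

Define the *excess cost* as the cost minus that of the ordered filling. It is at least the paid flow plus the total deviation on the new arcs. Each new arc meets at most one clock, so (8) is a lower bound on the excess cost.

Let $a$ be safe. We extend (9) to every point of the path. If $D=D^k$ and $\ell$ lies between $\ell^\circ$ and $\ell^k$, then $\ell+\mathcal V_k\subset\mathcal U$. We use the weights $\alpha=\mathbf e_k$ and the nominal flow $\ell$.

Otherwise $\ell=\ell^\circ$, and the clock part of $D$ is $\vartheta$ times that of $D^k$, for some $\vartheta\in[0,1]$. We use the weights $\alpha=\vartheta\mathbf e_k$ and the nominal flow $\ell^\circ+v'$, where $Bv'=\vartheta D^k-D$. This vector vanishes at the clocks and has $1$-norm at most $2Q$. Routing it on a spanning tree of valves gives $\|v'\|_\infty\le2Q$. Since $2Q+2d\le R$, the capacities are respected.

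In both cases $\dot x=\sum_k\tilde\alpha_kD^k+B\dot V$, as before. Thus the strategy attains (8) and is optimal at every horizon.

Let $a$ be unsafe. The path contains every $w^k$. Zero excess cost means ordered filling and no paid flow. So the proof of Theorem 1(ii) applies to the excess cost. The cost of the ordered filling is the same in each round, so the strategy's long-run cost exceeds the clairvoyant one by at least some $\delta>0$. ∎

## IV. A STRATEGY OF LEAST REGRET

In this section the cost is linear and (2) holds. Define

$$\Gamma=\inf_{\text{strategies}}\ \sup_w\ \limsup_{T\to\infty}\big(J_T(u)-J_T^*(w)\big).$$

We approximate $\Gamma$ by finite games, in the spirit of the approximation schemes of [11].

For an integer $H\ge1$, divide a *block* of length $H$ into $H^2$ slots. Consider the demands $\hat w$ that equal a vertex of $\mathcal W$ on each slot. Let $C^*(\hat w)$ be the least total cost of serving $\hat w$ on the block, with a free initial level in $\mathcal X$. It suffices here to use flows that are constant on slots.

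A *table* consists of an initial level $x_0\in\mathcal X$ and a flow in $\mathcal U$ for each nonempty prefix of the vertex sequence, such that all resulting levels lie in $\mathcal X$. Let $C(\hat w)$ be its total cost on $\hat w$. The number

$$\Gamma_H=\frac1H\min_{\text{tables}}\ \max_{\hat w}\big(C(\hat w)-C^*(\hat w)\big)$$

is computed by linear programming.

*Theorem 3:* Assume (2) and a linear cost. There is a constant $\kappa$, computable from the data, such that $|\Gamma-\Gamma_H|\le\kappa/H$ for all $H$. A strategy $\Phi^\star$ built from the optimal tables satisfies

$$J_T(u)-J_T^*(w)\le\Gamma+O(T^{-1/2})$$

uniformly in $w$. Moreover, the following are equivalent:

(a) a deterministically optimal strategy exists;

(b) $\Gamma_H\le\kappa/H$ for all $H$;

(c) $\Gamma=0$;

(d) $\Phi^\star$ is regret-free.

*Proof:* All implied constants are computable and independent of $H$. By (2), there is $\tau$ with $\mathcal W+(\mathcal X-\mathcal X)/\tau\subset B\mathcal U$. During a *pause* of length $\tau$, any level can be steered linearly to any other, whatever the demand.

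*Lower bound.* After any past, the response of a strategy to the demands $\hat w$, averaged over slots, is a table. So some $\hat w$ costs it at least $C^*(\hat w)+H\Gamma_H$.

Alternate such blocks with pauses of constant demand. During each pause, a clairvoyant flow $u'$ steers to the best initial level for the next block. Since $0\le\Gamma_H=O(1)$, we obtain

$$\liminf_T\big(J_T(u)-J_T(u')\big)\ge\frac{H\Gamma_H-O(1)}{H+\tau}=\Gamma_H-O(1/H). \tag{10}$$

*Upper bound.* We round an arbitrary demand to vertices by a greedy apportionment rule (cf. [15]). The *deficit* of vertex $k$ is the integral of $\alpha_k$ since the start of the block, minus the time assigned to $k$. Assign each slot to a vertex of largest deficit at its start.

The deficits sum to zero, so none falls below $-1/H$. Hence all are $O(1/H)$. The rounded demand is causal and satisfies
$$\int_0^t(\hat w-w)\in\frac{\kappa_1}{H}\big(\mathcal X\cap-\mathcal X\big)$$
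for a constant $\kappa_1$.

Put $\epsilon=\min\{1,\kappa_1/H\}$, and let $b(w)\in\mathcal U$ be a Borel selection with $Bb(w)=w$. Let $\hat u$ and $\hat x$ be the flow and level of an optimal table on $\hat w$. Use a pause to steer to $(1-\epsilon)x_0$, and then apply

$$u=(1-\epsilon)\hat u+\epsilon\,b(w).$$

The resulting level is $(1-\epsilon)\big(\hat x+\int(\hat w-w)\big)$, which lies in $\mathcal X$. The cost is at most $C(\hat w)+O(1)$.

Conversely, let $u'$ be admissible for $w$ on the block. The same computation shows that $(1-\epsilon)u'+\epsilon b(\hat w)$ serves $\hat w$ from a suitable initial level. So $u'$ costs at least $C^*(\hat w)-O(1)$.

The regret over one pause and one block is therefore at most $H\Gamma_H+O(1)$. Repeating this with fixed $H$ gives $\Gamma\le\Gamma_H+O(1/H)$. Together with (10), this gives $\kappa$.

Let $\Phi^\star$ use $H=1,2,3,\dots$ in succession. Each block has regret at most $H\Gamma+O(1)$. By time $T$ there are $O(\sqrt T)$ blocks, and the unfinished one has length $O(\sqrt T)$. This proves the bound for $\Phi^\star$.

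Finally, (10) shows that (a) implies (b). The implications from (b) to (c), from (c) to (d), and from (d) to (a) are immediate. ∎

*Remark 3:* By (b), non-existence always has a finite certificate. With Theorem 1, it follows that non-existence is many-one equivalent to the halting problem, for linear costs under (2). It also follows that the number $\delta$ in Theorem 1 has no computable positive lower bound as a function of $a$.

## V. THE CASE OF NETWORKS WITHOUT BUFFERS

Now $\mathcal X=\{0\}$, so $Bu(t)=w(t)$. Put $\mu_k(t)=\int_0^t\alpha_k$, and call $\mu_k(t)/t$ the *share* of $k$.

### A. Undecidability

Let $\phi$ be convex, zero on $[0,1]$ and positive on $(1,\infty)$. For example, the overload penalty $\phi(u)=\max\{u-1,0\}^2$ meets the smoothness assumption of [1]. The hypothesis of [1] that we drop is the existence of long-run averages.

*Theorem 4:* There are a fixed network without buffers and computable polytopes $\mathcal W_a\subset B\mathcal U$ such that the following holds, both for $\Psi(u)=\sum_e\phi(u_e)$ and for the congestion cost $\Psi(u)=\max_eu_e$.

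(i) If $a$ is safe, some strategy attains $J_T^*(w)$ for every $w$ and every $T\ge2$.

(ii) If $a$ is not safe, there is $\delta>0$ such that, for every strategy, some realization has an admissible flow $u'$ with $\limsup_TJ_T(u)\ge\limsup_TJ_T(u')+\delta$.

*Proof:* We store the computation in cumulative flows.

*Step 1: the moves.* Consider the equations

$$\zeta_i=\eta-A_i\xi\quad(1\le i\le r),\qquad \zeta_*=\eta-\xi,\qquad q=f\eta .$$

Convert them into homogeneous tests on $z\in\mathbb R^d$, with a new value of $d$. Let $\iota(\xi,\eta)$ be the solution determined by $(\xi,\eta)$. The map $\iota$ is linear and has norm at most $2$. Add the *final test* $-z_{e_0}\ge0$, where $e_0$ is a positive copy of $q$.

The moves are listed below, where a variable stands for all its copies. The last column gives the target from the point $\iota(\xi,\eta)$.

| Move | Allowed velocities | Pinned coordinates | Target |
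|---|---|---|---|
| letter $0$ | all | $\xi,\eta$ | $\mu_0(t)\,\iota(c,c)$ |
| letter $i\ge1$ | $\xi$ fixed | $\zeta_i$ | $\iota(\xi,A_i\xi)$ |
| letter $*$ | $\eta$ fixed | $\zeta_*$ | $\iota(\eta,\eta)$ |
| test $(\sigma,S)$ | $\sigma\sum_{e\in S}\dot z_e\le0$ | all | $0$ |

For a coordinate $e$ pinned by move $k$, define the *error* $E_{ke}=z_e-\mu_0\,\iota(c,c)_e$ if $k=0$, and $E_{ke}=z_e$ otherwise. Define the *allowance*

$$h_k(t)=36\big(\tfrac34t-\mu_k(t)\big).$$

*Step 2: the network.* We first build a graph of *links* carrying a circulation $v$. It has a node for each coordinate $e$ and a hub for each test.

Node $e$ has a *feed link* from the external node and a *register link* to it. The integral of $v$ on the register link is $z_e$. The hub of a test $(\sigma,S)$ has a link from each $e\in S$ and a *drain link* to the external node.

Put $R=24d$. In move $k$, each non-register link receives an interval $I_k$.

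- The feed link of $e$ receives $\{0\}$ if $k$ fixes $e$, or if $k$ is a test with $e\in S$. Otherwise it receives $[-R,R]$.
- The links entering a hub receive $[-R,R]$ in its own test, and its drain link receives $\sigma[0,R]$. In all other moves these links receive $\{0\}$.

Circulations within the intervals of move $k$ produce only allowed velocities. They produce every allowed velocity of maximum norm at most $24$.

The *hard* requirement $v\in\sum_k\alpha_kI_k$ gives two inequalities of the form $\pm v\le\gamma\cdot\alpha$ on each non-register link. Each *soft* requirement $\pm E_{ke}\le h_k$ is the time integral of an inequality of the same form on the register link of $e$.

Replace every link by a path with one arc for each of its inequalities. The arc points along the link for the sign $+$ and against it for the sign $-$. Give it the nominal flow $\ell^k=1-\varepsilon\gamma_k$, where $\varepsilon>0$. Put $w^k=B\ell^k$ and $\mathcal W_a=\operatorname{conv}\{w^k\}$.

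For any convex representation $w=\sum_k\alpha_kw^k$, the equation $Bu=w$ says that $u-\sum_k\alpha_k\ell^k$ is a circulation. Equivalently,

$$u=1+\varepsilon(\pm v-\gamma\cdot\alpha) \tag{11}$$

for a circulation $v$ on the links.

Give hard arcs the capacity $[0,1]$ and soft arcs the capacity $[0,2]$. The hard inequalities bound $v$. So for a small $\varepsilon$, independent of $a$, the capacities are equivalent to the hard inequalities alone. Since $v=0$ is feasible, $\mathcal W_a\subset B\mathcal U$. Finally, add a node with constant demand $1$, fed by one external arc of capacity $[0,1]$.

At horizon $T$, the two soft arcs of $(k,e)$ have average flows $1+\varepsilon(\pm E_{ke}-h_k)/T$. Their penalties sum to at least $2\phi(1-\varepsilon h_k/T)$, and the larger flow is at least $1-\varepsilon h_k/T$. Hard arcs have no penalty, and the congestion is always at least $1$. Hence, for both costs, a flow attains $J_T^*$ whenever

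$$\text{for every pinned pair }(k,e),\qquad E_{ke}(T)=0\quad\text{or}\quad|E_{ke}(T)|\le h_k(T). \tag{12}$$

*Step 3: safe $a$.* Keep $z=0$ until the first time $t\ge1$ at which some share is at least $3/5$. That move becomes *current*. It remains current until a different move reaches the share $3/5$ and replaces it. Consecutive switching times differ by a factor of at least $3/2$.

If $k$ became current at time $\tau$, let $z^*(t)$ be its target from $z(\tau)$, and put

$$z(t)=(1-\chi)z(\tau)+\chi z^*(t),\qquad \chi=\min\Big\{1,\ \frac{5(\mu_k(t)-\mu_k(\tau))}{\tau}\Big\}. \tag{13}$$

By induction, $z(t)=\iota(\xi,\eta)$ with $\xi,\eta\in t\mathcal K$. Thus all tests hold, $\|z\|_\infty\le2t$, and $|E_{ke}|\le3t$.

The velocity is allowed in move $k$. While $\chi<1$ we have $\|z^*-z(\tau)\|_\infty\le4.4\tau$, and always $\|\dot z^*\|_\infty\le2\alpha_k$. Hence $\|\dot z\|_\infty\le24\alpha_k$, so (13) is realized by an admissible causal flow.

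Let $T\ge2$. If the share of $k$ is at most $2/3$, then $h_k\ge3T\ge|E_{ke}|$. If it exceeds $2/3$, then $k$ is current and $\mu_k(T)-\mu_k(\tau)>\tau/5$. This follows from $\mu_k(\tau)=3\tau/5$ when $\tau>1$, and from $\mu_k(T)>4/3$ when $\tau=1$. Thus $\chi=1$ and $E_{ke}=0$. So (12) holds, which proves (i).

*Step 4: unsafe $a$.* Let $i_1,\dots,i_p$ violate (3). Consider the word $0,i_1,*,i_2,*,\dots,i_p$, and let $L$ be its length.

On $[0,1]$, use weight $3/4$ on the final test and weight $1/4$ on letter $0$. Afterwards, to *play* a move means to hold its demand until its share reaches $3/4$. We call that time a *checkpoint*. Consecutive moves will be distinct, so each move multiplies the elapsed time by a factor between $3$ and $4$.

Fix a strategy and a small $\vartheta>0$. In a round starting at time $t_0$, play the letters of the word in order. If, after some letter, the strategy violates a test by more than $\vartheta t_0$, play that test and end the round. If this never happens, end the round with the final test.

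We claim that some checkpoint of the round has $|E_{ke}|\ge\vartheta t_0/d$ for the move $k$ just played. If a violated test is played, its sum $\sigma\sum_{e\in S}z_e$ cannot increase, and the claim follows.

Otherwise, suppose that the claim fails. Then all tests and pins hold within $\vartheta t_0$ after each letter. Letter $i$ fixes $\xi$ and forces $\eta=A_i\xi+O(\vartheta t_0)$. Letter $*$ fixes $\eta$ and forces $\xi=\eta+O(\vartheta t_0)$. At the end of the word,

$$z_{e_0}=\mu_0\,fA_{i_p}\cdots A_{i_1}c+O(\vartheta t_0),\qquad \mu_0\ge t_0 .$$

The implied constants depend only on the word and the fixed data. For small $\vartheta$, the final test is violated by more than $\vartheta t_0$, a contradiction.

At that checkpoint $h_k=0$ and $T\le4^{L+1}t_0$. So in every round, some average flow exceeds $1$ by at least $\varepsilon\vartheta/(d\,4^{L+1})$.

A clairvoyant flow follows (13), except that it holds $z_{e_0}=0$ in the rounds that end with the final test. No letter fixes or pins $e_0$. In every round, this flow satisfies the one test that is played, and so it can return to $z=0$. It therefore satisfies (12) for all $T\ge2$.

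No share ever exceeds $3/4$, so all $h_k\ge0$. Thus no average flow of the clairvoyant exceeds $1$. This proves (ii) for both costs. ∎

### B. The decidable costs

*Theorem 5:* Let $\phi:\mathbb R\to\mathbb R$ be convex and piecewise polynomial, with rational coefficients and finitely many rational breakpoints. Consider networks without buffers and the cost $\Psi(u)=\sum_e\phi(u_e)$. The existence of a regret-free strategy is decidable if and only if $\phi$ is affine or strictly convex.

*Proof:* If $\phi$ is affine, a minimum-cost balancing flow at each instant is regret-free.

*Strictly convex $\phi$.* Put $\mathcal U(w)=\{u\in\mathcal U:Bu=w\}$. We first apply the chamber decomposition (cf. [16]). Cut $\mathcal W$ by hyperplanes defining the images $BF$ of all faces $F$ of $\mathcal U$, and triangulate the resulting complex. Let $w^k$ be its vertices, let $\alpha(w)$ be the barycentric coordinates, and put $\mathcal U_k=\mathcal U(w^k)$. Then

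$$\mathcal U(w)=\sum_k\alpha_k(w)\,\mathcal U_k .$$

The inclusion $\supset$ is clear. For the converse, let $u$ be a vertex of $\mathcal U(w)$, and let $F$ be the smallest face of $\mathcal U$ containing it. The map $B$ is injective on $F$, and $BF$ contains the smallest simplex containing $w$. Hence $u=\sum_k\alpha_ku^k$, where $u^k\in F$ and $Bu^k=w^k$.

It follows that $\int_0^Tu$ ranges over $\sum_k\mu_k(T)\mathcal U_k$. Let $Y(\mu)$ be the unique minimizer of $\Psi(y/\|\mu\|_1)$ over $y\in\sum_k\mu_k\mathcal U_k$, with $Y(0)=0$. We claim that a regret-free strategy exists if and only if

$$Y(\mu+s\mathbf e_k)-Y(\mu)\in s\,\mathcal U_k\qquad\text{for all }\mu\ge0,\ s>0\text{ and }k. \tag{14}$$

If (14) holds, the increments of $Y(\mu(t))$ lie in $\sum_k(\Delta\mu_k)\mathcal U_k$. Thus $u=\frac d{dt}Y(\mu(t))$ is admissible and causal, and it is optimal at every horizon.

Suppose that (14) fails at $(\mu,s,k)$. Then $\mu\ne0$. Use rounds whose scales $L$ grow so fast that the preceding time is $o(L)$. In each round, hold every $w^i$ for time $L\mu_i$, and then hold $w^k$ for time $Ls$.

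Divide by $L$ the cumulative flows before and after this last phase. Along a subsequence, they converge to points $y\in\sum_i\mu_i\mathcal U_i$ and $y'\in y+s\mathcal U_k$. For a regret-free strategy, continuity and uniqueness of the minimizer give $y=Y(\mu)$ and $y'=Y(\mu+s\mathbf e_k)$. This is a contradiction.

Condition (14) is a first-order sentence over the real field, so it is decidable by Tarski's theorem [17].

*All other $\phi$.* In this case $\phi$ is affine on a maximal nondegenerate interval with a finite rational endpoint $u_1$. Choose another rational point $u_0$ of this interval. After subtracting an affine function, $t\mapsto\phi(u_0+t(u_1-u_0))$ is zero on $[0,1]$ and positive on $(1,\infty)$.

Apply this change of variable to every arc of the network in Theorem 4. It changes only the box and the demand polytope. In (11), the arcs of each link come in pairs of opposite sign. So the sum of all flows is determined by the demand, and the subtracted affine function does not affect the regret. By Theorem 4, a regret-free strategy exists exactly when $a$ is safe. ∎

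## VI. CONCLUSIONS

The two problems of [1] are of different natures. The min-max problem reduces to a static optimization, whereas the Deterministic Problem is undecidable for a fixed single-commodity network with buffers and a linear cost. Under (2) and for linear costs, the least regret can still be approximated and attained. What cannot be decided is whether it is exactly zero. Without buffers, among common piecewise polynomial convex arc costs, the existence of a regret-free strategy is decidable precisely for the affine and the strictly convex ones.

We have not tried to make the networks small. We also leave open whether the problem is decidable when every node has a buffer and the demands at the nodes vary independently in intervals.
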